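# How Many Episodes Does Time-adaptive Control Need? Minimax Rates for Periodic Lipschitz Drifts with Brownian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In time-adaptive reinforcement learning (RL), an agent measures a continuous-time system a few times per episode and chooses how long to hold each action. Treven et al. (2024) introduced this framework, TaCoS, and bounded its regret through an abstract model complexity. We ask how good such guarantees can be. We study systems with $d\ge2$ states, $m$ action dimensions, known additive Brownian noise and a fixed number $K\ge2$ of interactions. The unknown drift and reward are Lipschitz and periodic, apart from a known linear reward term. Up to logarithms, the minimax number of episodes needed to come within $\varepsilon$ of the best measurable $K$-interaction policy is

$$\varepsilon^{-(m+2)}+\max\{t_{\min},\varepsilon^{2/3}\}\,\varepsilon^{-(d+m+6)/3},$$

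where $t_{\min}$ is the shortest admissible duration. Choosing durations therefore saves up to a factor $\varepsilon^{-2/3}$ over equidistant control, and a polynomial saving is possible exactly when $d>2m$. For finitely many actions and fixed $t_{\min}$, we also show that the minimax regret over $N$ episodes is $N^{(d+3)/(d+6)}$ up to logarithms. For continuous actions we prove regret lower bounds, including against Lipschitz policies.

## 1 Introduction

Measuring a physical system and changing its input are often expensive. The TaCoS framework of Treven et al. (2024) models this by letting a policy output both an action and a duration. The system then runs unobserved until that duration has elapsed. Their experiments indicate that the approach is sample efficient and tolerates a small minimal duration $t_{\min}$.

Their theory covers stochastic differential equations (SDEs) with Lipschitz coefficients. With $K$ interactions per episode, their Theorem 2 bounds the regret of the optimistic algorithm OTaCoS by a multiple of $\beta_{N-1}^K\sqrt{N\mathcal I_N}$. Here $\beta_{N-1}$ and $\mathcal I_N$ are the confidence width and the complexity of a statistical model of the flow. This leaves two questions open. Which rate do Lipschitz dynamics actually permit? And can the freedom to choose durations improve that rate?

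In this work, we answer both questions for periodic drifts with additive Brownian noise, in dimension $d\ge2$ and for fixed $K\ge2$. All rates hold up to logarithmic factors.

**Contributions**

1. We determine the minimax sample complexity of competing with the best measurable policy, jointly in the accuracy and in $t_{\min}$. The lower bound allows state-dependent durations and observation of the integrated reward.
2. We deduce exactly how many episodes time-adaptivity can save over equidistant control with the same $K$.
3. For fixed $t_{\min}$, we prove regret lower bounds, also against the Lipschitz policies of Treven et al. For finitely many actions, an optimistic algorithm matches the lower bound.

## 2 Problem statement

We consider the system

$$dx_t=f(x_t,u_t)\,dt+dB_t,\qquad x_0=0\in\mathbb R^d,\qquad t\in[0,T],$$

with running reward $b(x,u)$. The action space is $\mathcal U=[0,1]^m$ for $m\ge1$. We write $m=0$ for a finite set $\mathcal U=\{0,1,\dots,|\mathcal U|-1\}$ with at least two elements.

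**Assumption 1 (Dynamics and reward model).** The reward is $b(x,u)=\langle\nu,x\rangle+b_0(x,u)$, where $\nu$ is known and $|\nu|\le1$. The unknown functions $f$ and $b_0$ are $\mathbb Z^d$-periodic in $x$, bounded by $L$, and $L$-Lipschitz in $(x,u)$.

We call such a pair $F=(f,b)$ a *model*. Periodicity plays the role of a compact state space, and the linear term allows rewards for progress in a given direction. Every model satisfies Assumptions 1 and 3 of Treven et al.

**Bounded number of interactions.** An episode has interaction times $0=t_0<\dots<t_K=T$, with durations $\tau_k=t_{k+1}-t_k\in[t_{\min},t_{\max}]$ and $t_{\min}>0$. We take $t_{\min}$ and $t_{\max}$ to be the shortest and longest durations that occur in some such schedule. Every $\tau\in[t_{\min},t_{\max}]$ can then be completed to a schedule by $K-1$ equal durations. Equidistant control is the case $t_{\min}=t_{\max}=T/K$.

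A policy is a measurable map $(x_{t_k},t_k,k)\mapsto(u_k,\tau_k)$ that produces admissible schedules. The action $u_k$ is held on $[t_k,t_{k+1})$. We write $V_F^\pi=\mathbb E\int_0^Tb(x_t,u_t)\,dt$ and $V_F^*=\sup_\pi V_F^\pi$.

**Learning.** A learner, which may be randomized, chooses the policy $\pi_n$ of episode $n$ from past data. At the end of each interval it observes the state and the reward integrated over that interval. Its regret is $R_N=\sum_{n\le N}(V_F^*-V_F^{\pi_n})$.

**Definition 1 (Sample complexity).** $N^*(\varepsilon)$ is the least number of episodes after which some learner outputs a policy $\hat\pi$ with $\mathbb E[V_F^*-V_F^{\hat\pi}]\le\varepsilon$ for every model $F$.

Throughout, $d\ge2$, $K\ge2$, $\mathcal U$, $T>0$ and $L>0$ are fixed. The constants $c,C>0$ may depend on them and may change from line to line. They do not depend on $t_{\min}$ or $t_{\max}$ unless we say so.

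## 3 Sample Complexity of TaCoS

Define

$$\Lambda(\varepsilon)=\varepsilon^{-(m+2)}+\max\{t_{\min},\varepsilon^{2/3}\}\,\varepsilon^{-(d+m+6)/3}.\tag{1}$$

**Theorem 1.** *Let Assumption 1 hold, with $d\ge2$ and $K\ge2$. For all $\varepsilon\le c$ and all admissible $t_{\min},t_{\max}$,*

$$\frac{c\,\Lambda(\varepsilon)}{\log^4(1/\varepsilon)}\le N^*(\varepsilon)\le\Lambda(\varepsilon)\log^C(1/\varepsilon).$$

**Corollary 2.** *In the setting of Theorem 1, $N^*(\varepsilon)$ has the following orders, up to logarithms.*

| Dimensions | Equidistant | $t_{\min}\le\varepsilon^{2/3}$ | Saving |
|---|---|---|---|
| $d\le2m$ | $\varepsilon^{-(m+2)}$ | $\varepsilon^{-(m+2)}$ | none |
| $d=2m+1$ | $\varepsilon^{-(m+7/3)}$ | $\varepsilon^{-(m+2)}$ | $\varepsilon^{-1/3}$ |
| $d\ge2m+2$ | $\varepsilon^{-(d+m+6)/3}$ | $\varepsilon^{-(d+m+4)/3}$ | $\varepsilon^{-2/3}$ |

The time-adaptive learner estimates a model, so the same data also give it an $\varepsilon$-optimal equidistant policy. The saving thus holds when both learners have the same target.

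**Where do the exponents come from?** We give a heuristic here and the proof in Appendix A. Consider an oscillating drift perturbation of size $a$ on a cell of width $r$. Noise carries the state out of the cell in time $r^2$, so one held action gains about $ar^2$ from it. The perturbations that matter have $a\approx\varepsilon/r^2$.

Lipschitz continuity requires $r\gtrsim a$, that is, $r\gtrsim\varepsilon^{1/3}$. It also gives the perturbation width at least $a$ in the action. A measurement after time $\tau$ sees a displacement $\varepsilon$ against noise of variance $\tau$, and waiting less than $r^2$ loses signal. Scale $r$ therefore costs

$$r^{-d}\,(\varepsilon/r^2)^{-m}\,\max\{t_{\min},r^2\}\,\varepsilon^{-2}$$

episodes. This is largest at $r=1$ or at $r=\varepsilon^{1/3}$, which gives the two terms of (1).

**How does $t_{\min}$ influence learning?** Lowering $t_{\min}$ enlarges the policy class, yet it never worsens the minimax rate. The second term of (1) falls linearly with $t_{\min}$ until $t_{\min}\approx\varepsilon^{2/3}$, and then stays constant.

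**How should the durations be chosen?** For small $t_{\min}$, our learner ends each episode with one probe of duration $\max\{t_{\min},4^{-j}\}$, which serves the spatial scale $2^{-j}$. These durations are fixed in advance. By the lower bound, choosing them from the data can gain only logarithmic factors in the worst case.

## 4 Limits of Efficient Exploration for TaCoS

We now turn to regret. In this section, constants may also depend on $t_{\min}$ and $L_\pi$.

**Theorem 3.** *Let Assumption 1 hold, with $d\ge2$ and $K\ge2$. Fix $t_{\min}$ and let $N$ be large.*

*(a) For every learner there is a model with*

$$\mathbb E R_N\ge N^{\frac{D+1}{D+2}}\log^{-C}N,\qquad D=\max\Big\{m,\frac{d+m}{3}\Big\}.$$

*(b) Let $m\ge1$ and $L_\pi>0$. If regret is measured against the best $L_\pi$-Lipschitz policy, the same bound holds with $D=\max\{m,d/3\}$.*

*(c) If $\mathcal U$ is finite, some learner has $\mathbb E R_N\le N^{\frac{d+3}{d+6}}\log^CN$ for every model. This matches (a).*

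Part (b) uses the benchmark of Treven et al. It shows that no statistical model of the flow can give a learner $\sqrt N$-type regret under their Lipschitz assumptions alone. This holds even when the diffusion and the reward are known. The bounds concern learners that know the drift only through data. In particular, the learner is not given the law of the transition noise, which depends on the drift.

Like OTaCoS, the algorithm in (c) plans optimistically. It does so over drifts and rewards rather than over arbitrary flows, and it tests each candidate on value predictions. Durations then cost only logarithmic factors, because the flow is analytic in time.

## 5 Related Work

The closest work is Treven et al. (2024), whose interaction model we use. Upper bounds for continuous-time RL in terms of model complexity or eluder dimension also appear in Treven et al. (2023), Iten et al. (2025) and Zhao et al. (2025). Blanchet et al. (2026) obtain regret bounds that are uniform in the step size for Euler models, and Guo et al. (2026) prove upper and lower bounds for Poisson decision times. Mou (2026) exploits ellipticity for value function approximation. Zhang et al. (2023) study the choice of sampling step in linear-quadratic policy evaluation. We are not aware of earlier matching nonparametric rates for diffusions with a fixed number of freely timed interactions.

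**Nonparametric RL.** The term $\varepsilon^{-(m+2)}$ is the classical Lipschitz bandit rate (Kleinberg et al., 2008). Maran et al. (2024) obtain optimal rates for Markov decision processes with the same smoothness in state and action, given a generative model. Our flows are only Lipschitz in the action, and the generic exponent for that smoothness is $2+d+m$. For equidistant control, Theorem 1 lowers it to $2+\max\{m,(d+m)/3\}$ without a generative model. Pairing fine state scales with coarse action scales is the hyperbolic cross idea of Smolyak (1963).

**Inference for diffusions.** Gobet et al. (2004) showed that estimating a scalar drift from low-frequency data is ill-posed of degree two. Nickl (2024) treats reversible multidimensional diffusions. The same two derivatives appear here twice: they hide fine features of the drift from the learner, and they make those features less valuable to the controller.

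**Techniques.** The lower bound combines Assouad's method (Tsybakov, 2009) with correctors and stream functions from homogenization (Fannjiang and Papanicolaou, 1994). The regret upper bound builds on value-targeted regression (Ayoub et al., 2020), coverability (Xie et al., 2023) and the elliptical potential argument (Abbasi-Yadkori et al., 2011).

## 6 Conclusion and discussion

We determined the minimax sample complexity of TaCoS under Assumption 1, and its minimax regret for finitely many actions and fixed $t_{\min}$, both up to logarithms. Short durations give a polynomial saving exactly when $d>2m$.

Several questions remain. For continuous actions, we do not know whether the regret lower bounds are sharp. Our upper bounds use known additive noise and measurable policies, and we make no claim of computational efficiency. We also do not track how the constants depend on $K$ and $T$.

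## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Aronson (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*.
- Ayoub, Jia, Szepesvári, Wang, Yang (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- Bahouri, Chemin, Danchin (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.
- Blanchet, Hao, Xu (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.
- Fannjiang, Papanicolaou (1994). Convection enhanced diffusion for periodic flows. *SIAM J. Appl. Math.*
- Foster, Han, Qian, Rakhlin (2024). Online estimation via offline estimation: an information-theoretic framework. *NeurIPS*.
- Gobet, Hoffmann, Reiß (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.*
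- Guo, Iverson, Wijetunga, Chang (2026). Provably efficient reinforcement learning in continuous-time episodic MDPs with Poisson decision epochs. arXiv:2609.23127.
- Iten et al. (2025). Sample-efficient and scalable exploration in continuous-time RL. arXiv:2510.24482.
- Jayram (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*.
- Kleinberg, Slivkins, Upfal (2008). Multi-armed bandits in metric spaces. *STOC*.
- Maran, Metelli, Papini, Restelli (2024). Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. arXiv:2405.06363.
- Mou (2026). Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.
- Nickl (2024). Consistent inference for diffusions from low frequency measurements. *Ann. Statist.*
- Smolyak (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.*
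- Stein (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton.
- Treven, Hübotter, Sukhija, Dörfler, Krause (2023). Efficient exploration in continuous-time model-based reinforcement learning. *NeurIPS*.
- Treven, Sukhija, As, Dörfler, Krause (2024). When to sense and control? A time-adaptive approach for continuous-time RL. arXiv:2406.01163.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Zhang et al. (2023). Managing temporal resolution in continuous value estimation: a fundamental trade-off. arXiv:2212.08949.
- Zhao, Yu, Wang, Huang, Zhou (2025). Instance-dependent continuous-time reinforcement learning via maximum likelihood estimation. arXiv:2508.02103.

## A Extended Theory

Section A.1 proves all the lower bounds. Section A.2 collects estimates on the flow, and Sections A.3 and A.4 use them to prove the two upper bounds.

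We write $\|\cdot\|$ for the supremum norm, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $H_t=e^{t\Delta/2}$ and $\mathsf h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use the bound $\|\nabla H_tg\|\le Ct^{-1/2}\|g\|$ and three known results.

- **Density bounds** (Aronson, 1968). For a drift bounded by $L$ and $0<\underline t\le t\le T$, the density of $x_t$ modulo $\mathbb Z^d$ lies between two positive constants that depend only on $d,L,\underline t,T$.
- **Maximal inequality** (Stein, 1970). The operator $\mathcal Mg=\sup_{t>0}H_t|g|$ is bounded on $L^2(\mathbb T^d)$.
- **Hellinger chain rule** (Jayram, 2009; Foster et al., 2024). For two laws $P,P'$ of a finite sequence, $\mathsf h^2(P,P')\le C\,\mathbb E_P\sum_i\mathsf h^2\big(P_i(\cdot\mid\text{past}),P'_i(\cdot\mid\text{past})\big)$, with $C$ universal.

### A.1 Lower bounds

**Proposition 4.** *Let $\varepsilon\le c$ and $N\le c\Lambda(\varepsilon)/\log^4(1/\varepsilon)$. There are a prior on finitely many models $\theta$ and policies $\pi_\theta$ such that every policy $\hat\pi$ computed from at most $N$ episodes satisfies*

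$$\mathbb E\big[V_\theta^{\pi_\theta}-V_\theta^{\hat\pi}\big]>\varepsilon.$$

*If $m\ge1$ and $d+m$ is replaced by $d$ in (1), the policies $\pi_\theta$ can be taken $L_\pi$-Lipschitz, with constants depending on $L_\pi$.*

This gives the lower bound in Theorem 1. Applying it to each of $\pi_1,\dots,\pi_N$ with $\varepsilon=N^{-1/(D+2)}\log^{-C}N$ gives Theorem 3(a) and (b).

#### A.1.1 Hard instances

The reward is $b(x,u)=x^1$, the first coordinate. Let $r$ be small with $1/(2r)$ an integer, and put $\ell=\log(1/r)$. Tile $[\frac14,\frac34)^d$ by $n_x=(2r)^{-d}$ cubes of side $r$, with lower corners $x_\alpha$. The *cell* $\mathcal C_\alpha$ is the union of the integer translates of cube $\alpha$.

Fix a nonzero $\Psi\in C_c^\infty((0,1)^d)$, and let $\Psi_\alpha$ be the periodic extension of $\Psi((x-x_\alpha)/r)$. With $\nabla^\perp=(\partial_2,-\partial_1,0,\dots,0)$ and $\kappa\in(0,1]$, set

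$$\chi_\alpha=\kappa r^4\partial_2\Psi_\alpha,\qquad S_\alpha=-\tfrac12\kappa r^4\Delta\Psi_\alpha,\qquad\psi_\alpha=\nabla^\perp S_\alpha.$$

These functions have sizes $O(\kappa r^3)$, $O(\kappa r^2)$ and $O(\kappa r)$. The field $\psi_\alpha$ is divergence free, and its first component is $-\frac12\Delta\chi_\alpha$.

For $m\ge1$, tile $\mathcal U$ by $n_u=(2r)^{-m}$ cubes with centers $u^i$, and let $\omega_i(u)=(1-|u-u^i|/r)_+$. For the claim about Lipschitz policies, keep only $\omega_1$ and set $n_u=1$. For $m=0$, set $n_u=1$ and $\omega_1(u)=\mathbf 1\{u=1\}$. In each case the sets $\{\omega_i>0\}$ are disjoint. There is also a *null action* at which every $\omega_i$ vanishes, namely $u^1-re_1$ for $m\ge1$ and $0$ for $m=0$.

Let $\theta=(\sigma_\alpha,i_\alpha)_\alpha$ have independent entries. The index $i_\alpha$ is uniform, and $\sigma_\alpha$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Define

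$$f_\theta(x,u)=\sum_\alpha\sigma_\alpha\,\omega_{i_\alpha}(u)\,\psi_\alpha(x).$$

This drift is $C\kappa$-Lipschitz, so Assumption 1 holds for small $\kappa$.

#### A.1.2 Value of a policy

We first show that the value is almost linear in the signs $\sigma_\alpha$, and that no timing rule can concentrate it on a few cells. The constants in the next lemma do not depend on $\kappa$ or $\eta$.

**Lemma 5 (Linearization).** *For every policy $\pi$ there are numbers $\gamma_{\alpha,i}(\pi)$, independent of $\theta$, with*

$$\Big|V_\theta^\pi-\sum_\alpha\sigma_\alpha\gamma_{\alpha,i_\alpha}(\pi)\Big|\le C\kappa^2r^3,\qquad\sum_\alpha\max_i\gamma_{\alpha,i}(\pi)^2\le\frac{C\kappa^2r^6}{n_x}.$$

*For each $\eta\in(0,1]$ there are policies with $\mathbb EV_\theta^{\pi_\theta}\ge(c\eta-C\kappa-Cr)\kappa r^3$. They are $C\eta$-Lipschitz if $m\ge1$ and $n_u=1$.*

*Proof.* We have $V_\theta^\pi=\mathbb E\int_0^T(T-s)f_\theta^1(x_s,u_s)\,ds$. Put $\chi(x,u)=\sum_\alpha\sigma_\alpha\omega_{i_\alpha}(u)\chi_\alpha(x)$. Then $f_\theta^1=-\frac12\Delta\chi$ and $|f_\theta\cdot\nabla\chi|\le C\kappa^2r^3$. Itô's formula for $(T-s)\chi(x_s,u_k)$ on each interval gives $V_\theta^\pi=\mathbb E\,G[\chi]+O(\kappa^2r^3)$, where

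$$G[\chi]=\sum_{k<K}\Big((T-t_k)\chi(x_{t_k},u_k)-(T-t_{k+1})\chi(x_{t_{k+1}},u_k)\Big)-\int_0^T\chi(x_s,u_s)\,ds.$$

Let $\mathbb P_0$ be the law of the episode with zero drift. By Girsanov's theorem and Pinsker's inequality, it is within $C\kappa r$ of the true law in total variation. Since $|G[\chi]|\le C\kappa r^3$, the first claim holds with $\gamma_{\alpha,i}=\mathbb E_0G[\omega_i\chi_\alpha]$.

For the second claim, note that $|\gamma_{\alpha,i}|\le C\kappa r^3g_\alpha$, where

$$g_\alpha=\sum_{k\le K}\mathbb P_0(x_{t_k}\in\mathcal C_\alpha)+\int_0^T\mathbb P_0(x_s\in\mathcal C_\alpha)\,ds.$$

Let $g=\sum_\alpha g_\alpha\mathbf 1_{\mathcal C_\alpha}$. If $g(x_{t_k})>0$, then $|x_{t_k}|\ge\frac14$. So some increment $x_{t_j}-x_{t_{j-1}}$ with $j\le k$ has norm at least $1/(4K)$.

Given the past, this increment is $\mathcal N(0,\tau_{j-1}I)$. The part of that law outside the ball of radius $1/(4K)$ has density at most $C$ on $\mathbb T^d$, uniformly in $\tau_{j-1}\le T$. Each later step is dominated by $\mathcal M$. Hence

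$$\mathbb E_0\,g(x_{t_k})\le C\sum_{j=1}^k\int_{\mathbb T^d}\mathcal M^{k-j}g\le C\|g\|_{L^2(\mathbb T^d)}.$$

The same argument with a single increment bounds $\mathbb E_0\,g(x_s)$. Thus $\sum g_\alpha^2\le Cr^{d/2}(\sum g_\alpha^2)^{1/2}$, which gives $\sum g_\alpha^2\le C/n_x$.

The policy $\pi_\theta$ uses the equidistant schedule. It plays the null action except at time $t_1$ in a cell. For $x\in\mathcal C_\alpha$, put $\zeta(x)=(\sigma_\alpha\chi_\alpha(x))_+/\|\chi_\alpha\|$. The policy plays $u^{i_\alpha}-re_1+\eta r\zeta(x)e_1$ if $m\ge1$, and $\mathbf 1\{\zeta(x)>0\}$ if $m=0$. The Lipschitz claim follows because $r\zeta$ is $C$-Lipschitz and vanishes near cell boundaries.

At the chosen action, $\chi\ge\eta\|\chi_\alpha\|\zeta^2$. The function $\partial_2\Psi$ takes both signs, and $x_{t_1}$ has density at least $c$ on $\mathbb T^d$. So the term $(T-t_1)\chi(x_{t_1},u_1)$ has mean at least $c\eta\kappa r^3$ under the prior and $\mathbb P_0$.

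For fixed $u$, the function $\chi(\cdot,u)$ is a derivative of a function bounded by $C\kappa r^4$. Therefore $\|H_s\chi(\cdot,u)\|\le C\kappa r^4s^{-1/2}$. Conditioning on $x_{t_1}$ shows that the remaining terms of $G[\chi]$ have mean $O(\kappa r^4)$. ∎

#### A.1.3 Information in one interaction

The next lemma is the main step. Since $\psi_\alpha$ is divergence free, a derivative can be moved off the perturbation, and this gains a factor $r$ over Girsanov's bound.

**Lemma 6 (Hellinger bound).** *Fix a starting point $x$ and a duration $\tau\le T$. For $f=\sum_\alpha s_\alpha\psi_\alpha$ with $|s_\alpha|\le1$, let $p^f$ be the law of $(x_\tau,\int_0^\tau x_s^1\,ds)$. There are numbers $W_\alpha(x,\tau)$ such that $\mathsf h^2(p^f,p^{f'})\le W_\alpha(x,\tau)$ whenever $f$ and $f'$ differ only in the coefficient $s_\alpha$, and*

$$\sum_\alpha W_\alpha(x,\tau)\le\frac{C\ell^4r^6}{\max\{\tau,r^2\}}.$$

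*Proof.* **Step 1: kernel bounds.** Consider the Markov process $z_t=(x_t,\int_0^tx_s^1\,ds)$. With zero drift, its transition density $q_t(z,z')$ is Gaussian. The covariance is a fixed positive definite matrix, rescaled by $t^{1/2}$ in the first $d$ coordinates and by $t^{3/2}$ in the last. Let $\xi$ be the standardized deviation of $z'$ from its mean.

Let $\bar q$ and $\bar{\mathbb P}$ denote the kernel and the law when the noise variance is multiplied by $1+1/\ell$. Then $q/\bar q$ is within constant factors of $e^{-|\xi|^2/(2\ell+2)}$. Consequently

$$q_t\le C\bar q_t,\qquad|\nabla_xq_t|+|\nabla_{x'}q_t|\le Ct^{-1/2}|\xi|\,q_t\le C\sqrt{\ell/t}\;\bar q_t.$$

Iterating Duhamel's formula gives the transition density with drift,

$$p^f=\sum_{j\ge0}q\circledast(f\cdot\nabla_xq)^{\circledast j},$$

where $\circledast$ composes kernels and convolves in time. By the Chapman–Kolmogorov equation for $\bar q$, term $j$ is at most $C(Cr\sqrt{\ell t})^j\,\bar q_t/\Gamma(1+j/2)$.

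To estimate $\nabla_xp^f$, differentiate the first factor. To estimate $\nabla_{x'}p^f$, use $\operatorname{div}f=0$ to rewrite term $j$ as $(-\nabla_{x'}q\cdot f)^{\circledast j}\circledast q$, and differentiate the last factor. In both cases each factor carries exactly one derivative, so all time singularities are integrable. Summing the series gives

$$|p_t^f-q_t|\le Cr\sqrt\ell\,\bar q_t,\qquad|\nabla_xp_t^f|+|\nabla_{x'}p_t^f|\le C\sqrt{\ell/t}\;\bar q_t.\tag{2}$$

**Step 2: one cell.** Let $f'-f=s\psi_\alpha$, where $|s|\le2$. Duhamel's formula gives

$$(p_\tau^{f'}-p_\tau^f)(z,z')=s\int_0^\tau\!\!\int p_t^f(z,y)\,\nabla^\perp S_\alpha(y)\cdot\nabla p^{f'}_{\tau-t}(y,z')\,dy\,dt,$$

where derivatives act on the first $d$ coordinates of $y$. Since $\int\nabla^\perp(S_\alpha p^f)\cdot\nabla p^{f'}\,dy=0$, we may replace the integrand by $-S_\alpha\nabla^\perp p^f_t\cdot\nabla p^{f'}_{\tau-t}$. Then (2) yields

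$$|p_\tau^{f'}-p_\tau^f|\le C\ell r^2\,\bar q_\tau\,\bar{\mathbb E}[O_\alpha\mid z_\tau=z'],\qquad O_\alpha=\int_0^\tau\frac{\mathbf 1\{x_t\in\mathcal C_\alpha\}}{\sqrt{t(\tau-t)}}\,dt.$$

Choose a constant $C_1$ such that $\bar{\mathbb P}(|\xi|^2>C_1\ell)\le r^{d+6}$. On the set $|\xi|^2\le C_1\ell$ we have $q\ge c\bar q$, so (2) gives $p^f\ge c\bar q$ for small $r$. On this set we bound the Hellinger integrand by $(p^{f'}-p^f)^2/p^f$. Off it we use the bound $p^f+p^{f'}\le C\bar q$. By Jensen's inequality,

$$\mathsf h^2(p^f,p^{f'})\le C\ell^2r^4\,\bar{\mathbb E}O_\alpha^2+Cr^{d+6}=:W_\alpha(x,\tau).$$

**Step 3: summing over cells.** The probability that $x_s$ and $x_t$ lie in the same cell is at most $\min\{1,Cr^d|t-s|^{-d/2}\}$. Since $d\ge2$, this is at most $C\min\{1,r^2/|t-s|\}$.

Rescale time by $\tau$. The weight in $O_\alpha$ becomes a multiple of the arcsine density, and the difference of two independent arcsine variables has density at most $C\log(2/|y|)$. Hence

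$$\sum_\alpha\bar{\mathbb E}O_\alpha^2\le C\int_0^1\min\Big\{1,\frac{r^2}{\tau y}\Big\}\log\frac2y\,dy\le C\ell^2\min\{1,r^2/\tau\}.$$

The tail terms sum to at most $Cr^6$, and the claim follows. ∎

#### A.1.4 Proof of Proposition 4

Let $P_\alpha^s$ be the law of all data, including the learner's randomness, when $\sigma_\alpha$ is set to $s$ and the rest of $\theta$ is kept. The chain rule and Lemma 6 give

$$\mathsf h^2(P_\alpha^0,P_\alpha^{\pm1})\le C\,\mathbb E_{P_\alpha^0}\sum_{(x,u,\tau)}\mathbf 1\{\omega_{i_\alpha}(u)>0\}\,W_\alpha(x,\tau),$$

where the sum runs over the at most $NK$ interactions.

The law $P_\alpha^0$ does not depend on $i_\alpha$. Averaging over $i_\alpha$ therefore replaces the indicator by at most $1/n_u$. Since $\sigma_\alpha=0$ has prior probability $\frac12$, the prior mean of the remaining expectation is at most twice the expectation under the joint law of $\theta$ and the data. This last law is the same for all $\alpha$, so we can sum over $\alpha$ inside it. With the triangle inequality, we obtain

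$$\sum_\alpha\mathbb E\,\mathsf h^2(P_\alpha^{1},P_\alpha^{-1})\le\frac{CN\ell^4r^6}{n_u\max\{t_{\min},r^2\}}.$$

Let $\mu_\alpha$ be the conditional mean of $\sigma_\alpha$ given the data, $|\sigma_\alpha|$ and all other entries of $\theta$. Bayes' rule and the inequality $(p-q)^2/(p+q)\le2(\sqrt p-\sqrt q)^2$ give $\mathbb E\mu_\alpha^2\le\mathbb E\,\mathsf h^2(P_\alpha^1,P_\alpha^{-1})$. Moreover, $\mathbb E[\sigma_\alpha\gamma_{\alpha,i_\alpha}(\hat\pi)]=\mathbb E[\mu_\alpha\gamma_{\alpha,i_\alpha}(\hat\pi)]$. Lemma 5 and Cauchy–Schwarz now imply

$$\mathbb EV_\theta^{\hat\pi}\le C\kappa^2r^3+C\kappa r^3\Big(\frac{N\ell^4r^6}{n_xn_u\max\{t_{\min},r^2\}}\Big)^{1/2}.$$

Fix $\eta$, small enough for the Lipschitz constraint if there is one, and then fix $\kappa$ much smaller than $\eta$. For small $r$, the policy $\pi_\theta$ is better on average by at least $cr^3$ whenever

$$N\le c\,n_xn_u\max\{t_{\min},r^2\}\,r^{-6}\ell^{-4}.$$

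Taking $r^3$ to be a large enough constant multiple of $\varepsilon$, up to rounding, gives the second term of (1). Taking $n_u=1$ gives its variant for Lipschitz policies.

For the first term, use a single pair $(\sigma,i)$ and the drift $\kappa r\sigma\omega_i(u)e_1$, with $n_u=(2r)^{-m}$. Now $V_\theta^\pi=\sigma\gamma_i(\pi)+O(r^2)$ with $|\gamma_i|\le C\kappa r$. A constant action chosen with knowledge of $\theta$ has prior mean value $\kappa rT^2/8$. Girsanov's theorem bounds the squared Hellinger distance of one interaction by $Cr^2$. The argument above, with $n_x=1$, leaves a gap $cr$ whenever $N\le cr^{-m-2}$. Take $r\asymp\varepsilon$, and use whichever of the two priors gives the larger bound. ∎

*Remark (Interaction cost).* For fixed $t_{\min}$ and $t_{\max}<T$, the lower bounds also hold when the number of interactions is free and each has the same cost. Every policy uses at most $T/t_{\min}$ interactions, so the proofs apply with this number in place of $K$. The policy $\pi_\theta$ uses the equidistant schedule with the fewest admissible interactions, so it pays no more than the learner.

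### A.2 Regularity of the expected flow

For a model $F$ and a held action $u$, define

$$Q_\tau^{F,u}V(x)=\mathbb E_x\Big[\int_0^\tau b(x_s,u)\,ds+V(x_\tau)\Big],\qquad\Phi_\tau^{F,u}(x)=\mathbb E_x\int_0^\tau F(x_s,u)\,ds.$$

Thus $\Phi$ consists of the mean displacement and the mean integrated reward. The optimal value functions satisfy $V_K=0$ and

$$V_k(x,t)=\max_{u\in\mathcal U,\ t'\in I_k(t)}Q^{F,u}_{t'-t}[V_{k+1}(\cdot,t')](x),$$

$$I_k(t)=[t+t_{\min},\,t+t_{\max}]\cap[T-(K-k-1)t_{\max},\,T-(K-k-1)t_{\min}].$$

Call a function *regular* if it is $C$-Lipschitz and is the sum of a linear function and a periodic function bounded by $C$. Two solutions driven by the same noise and action separate by at most a factor $e^{Lt}$. By backward induction, $V_k(\cdot,t)$ is therefore regular, with linear part $(T-t)\langle\nu,x\rangle$. Continuity and compactness give measurable maximizers, which we take to be periodic.

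**Frequency blocks.** Let $j_0\ge1$ be an integer, to be fixed below, and put $\tau_*=4^{-j_0}$. Let $(D_j)_{j\ge j_0}$ be a Littlewood–Paley decomposition of the identity (Bahouri et al., 2011, Chapter 2). The block $D_{j_0}$ has spectrum in $|\xi|\le2^{j_0+1}$, and each later block has spectrum in $2^{j-1}\le|\xi|\le2^{j+1}$. By scaling, the following facts hold with constants independent of $j_0$.

- **(F1)** The kernel of $D_j$ has $L^1$ norm at most $C$, and its periodization is bounded by $C2^{jd}$. Moreover $\|\nabla D_jg\|\le C2^j\|D_jg\|$. For $j>j_0$, also $\|D_jg\|\le C2^{-j}\|D_j\nabla g\|$.
- **(F2)** $\|D_jH_tg\|\le Ce^{-c4^jt}\|D_jg\|$, where we require $t\le\tau_*$ if $j=j_0$.
- **(F3)** $4^{-j}\|D_jg\|\le C\|D_j\int_0^\tau H_sg\,ds\|$ for $4^{-j}\le\tau\le\tau_*$.
- **(F4)** $\|D_j(hD_ig)\|\le C\|h\|\|D_ig\|$. If $|i-j|\ge4$, the factor $\|h\|$ can be replaced by $\sum_{k\ge\max\{i,j\}-2}\|D_kh\|$.

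The first two are standard. For (F3), the inverse multiplier is $(|\xi|^2/2)/(1-e^{-\tau|\xi|^2/2})$. After division by $4^j$ and rescaling of $\xi$ by $2^j$, its derivatives are uniformly bounded near the spectrum of the block. Fact (F4) holds because spectra add under multiplication.

**Lemma 7 (Smoothing).** *Let $V$ be regular and $v_t=Q_t^{F,u}V$. For $0<t\le T$ and $j>j_0$, with constants independent of $j_0$,*

$$\|\nabla v_t\|\le C,\qquad\|D_j\nabla v_t\|\le C4^{-j}/t,\qquad\|\nabla\Phi_t\|\le Ct,\qquad\|D_j\nabla\Phi_t\|\le C4^{-j}.$$

*Proof.* By mollification we may assume that the data are smooth. The two gradient bounds follow from the coupling above. Duhamel's formula reads

$$v_t=H_tV+\int_0^tH_{t-s}(f\cdot\nabla v_s+b)\,ds.$$

It gives $\|\nabla^2v_t\|\le Ct^{-1/2}+C\int_0^t(t-s)^{-1/2}(1+\|\nabla^2v_s\|)\,ds$. The singular Grönwall inequality then yields $\|\nabla^2v_t\|\le Ct^{-1/2}$. By (F2),

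$$\|D_j\nabla v_t\|\le Ce^{-c4^jt}+C\int_0^te^{-c4^j(t-s)}s^{-1/2}\,ds\le C4^{-j}/t.$$

The function $\Phi$ solves the same equation with $V=0$ and with $F$ in place of $b$. So $\|\nabla^2\Phi_t\|\le C$, and the last display holds without its first term and without the factor $s^{-1/2}$. This gives the bound $C4^{-j}$. ∎

We now compare two pairs $F=(f,b)$ and $F'=(f',b')$ with the same $\nu$, each evaluated at a held action. Write $W=F-F'$ and $w=f-f'$. Both are periodic and Lipschitz.

**Lemma 8 (Inverting the flow).** *If $j_0$ is a large enough constant, then for any durations $\tau_j\in[4^{-j},\tau_*]$,*

$$\sum_j4^{-j}\|D_jW\|\le C\sum_j\|D_j(\Phi_{\tau_j}-\Phi'_{\tau_j})\|.$$

*Proof.* The difference $e_t=\Phi_t-\Phi_t'$ satisfies

$$e_t=\int_0^tH_sW\,ds+\rho_t,\qquad\rho_t=\int_0^tH_{t-s}(f\cdot\nabla e_s+w\cdot\nabla\Phi'_s)\,ds.$$

Put $a_j=4^{-j}\|D_jW\|$, $E_j=\sup_{t\le\tau_*}\|D_je_t\|$ and $Y_j=\sup_{t\le\tau_*}\|D_j\rho_t\|$. By (F2), $|E_j-Y_j|\le Ca_j$. All three sequences are summable by (F1) and Lemma 7.

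Decompose $e_s$ and $w$ into blocks. Apply (F4), using $\|D_kf\|\le C2^{-k}$ for $k>j_0$ and the bounds on $\nabla\Phi'$ in Lemma 7. This gives

$$Y_j\le C4^{-j}\sum_i\Big[2^iE_i\big(\mathbf 1_{|i-j|\le3}+2^{-\max\{i,j\}}\big)+4^ia_i\big(\tau_*\mathbf 1_{|i-j|\le3}+4^{-\max\{i,j\}}\big)\Big].$$

Summing over $j\ge j_0$, we get

$$\sum_jY_j\le C2^{-j_0}\sum_i(E_i+a_i)\le C2^{-j_0}\sum_i(Y_i+a_i).$$

For large $j_0$, it follows that $\sum Y_j\le C2^{-j_0}\sum a_j$. Finally, (F3) gives $a_j\le C\|D_je_{\tau_j}\|+CY_j$. Sum over $j$ and absorb the last term. ∎

We fix such a $j_0$, large enough that also $\tau_*\le T/K$. From now on constants may depend on $j_0$, so (F2) holds for all $t\le T$.

**Lemma 9 (Sensitivity).** *Let $V$ be regular, $t\le T$ and $e_t=Q_t^FV-Q_t^{F'}V$. Then*

$$\text{(a)}\quad\|D_je_t\|\le C4^{-j}\|W\|,\qquad\qquad\text{(b)}\quad\|e_t\|\le C\sum_jj^24^{-j}\|D_jW\|.$$

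*Part (a) also holds for $e_t=\Phi_t-\Phi'_t$.*

*Proof.* With $v'_s=Q_s^{F'}V$, we have

$$e_t=\int_0^tH_{t-s}\big(f\cdot\nabla e_s+w\cdot\nabla v'_s+b-b'\big)\,ds.$$

The singular Grönwall inequality gives $\|\nabla e_t\|\le C\|W\|$. The bracket is then bounded by $C\|W\|$, and (F2) proves (a). The same argument applies to $\Phi$.

For (b), consider $\int_0^tD_jH_{t-s}(D_iw\cdot\nabla v'_s)\,ds$. If $|i-j|\le3$, its norm is at most $C4^{-i}\|D_iw\|$. Otherwise put $k=\max\{i,j\}$. By (F4) and Lemma 7, its norm is at most

$$C\|D_iw\|\int_0^T\min\{1,4^{-k}/s\}\,ds\le Ck4^{-k}\|D_iw\|.$$

The sum over $j$ is at most $Ci^24^{-i}\|D_iw\|$. By (F2), the term $b-b'$ contributes at most $C\sum_j4^{-j}\|D_jW\|$.

Finally, $f\cdot\nabla e=\operatorname{div}(fe)-e\operatorname{div}f$, so $\|H_{t-s}(f\cdot\nabla e_s)\|\le C(t-s)^{-1/2}\|e_s\|$. The singular Grönwall inequality proves (b). ∎

Apply Lemma 7, and apply Lemma 9(a) to two actions of one model. They show that the periodic part $g(x,u)$ of $\Phi_\tau^{F,u}(x)$ has the mixed regularity

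$$\|D_jg(\cdot,u)\|\le C8^{-j},\qquad\|D_jg(\cdot,u)-D_jg(\cdot,u')\|\le C4^{-j}|u-u'|.\tag{3}$$

So does the periodic part of $Q_\tau^{F,u}V(x)$, for regular $V$ and $\tau\ge\tau_*$.

**Lemma 10 (Dependence on the duration).** *Suppose $t_{\min}\ge\underline t>0$, and let constants depend on $\underline t$.*

*(a) For regular $V$ and $x\in[0,1]^d$, the map $\tau\mapsto Q^{F,u}_\tau V(x)$ extends holomorphically to the $c$-neighborhood of $[\underline t,T]$ and is bounded there by $C$.*

*(b) Restricting all durations to the lattice $T/K+\delta\mathbb Z$ lowers the optimal value by at most $C\delta$.*

*Proof.* (a) In the sector $|\arg\lambda|\le3\pi/4$, the operator $\nabla(\lambda-\frac12\Delta)^{-1}$ has norm at most $C|\lambda|^{-1/2}$ on $C(\mathbb T^d)$. By a Neumann series, $\frac12\Delta+f\cdot\nabla$ generates an analytic semigroup $P_\tau$, with bounds that depend only on $d$ and $L$. If $V=\langle\mu,\cdot\rangle+V_{\rm per}$, then

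$$Q_\tau V=\langle\mu+\tau\nu,\cdot\rangle+P_\tau V_{\rm per}+\int_0^\tau P_s\big(b_0+\langle\mu+(\tau-s)\nu,f\rangle\big)\,ds.$$

Each term has the claimed extension.

(b) In the lattice problem, the admissible next times are the lattice points of an interval with lattice endpoints. That interval is given by the formula for $I_k$, with $t_{\min}$ and $t_{\max}$ each moved by at most $\delta$.

Let $t$ be feasible at step $k$, and let $\tilde t$ be feasible in the lattice problem. Every point of $I_k(t)$ then lies within $|t-\tilde t|+C\delta$ of a lattice time that is admissible after $\tilde t$. By (a), $Q_\tau V(x)$ is $C(1+|x|)$-Lipschitz in $\tau$. Backward induction shows that the lattice value functions satisfy

$$\tilde V_k(x,\tilde t)\ge V_k(x,t)-C(1+|x|)(|t-\tilde t|+\delta).$$

Take $k=0$. ∎

By (a) and Bernstein's theorem on analytic functions, Chebyshev interpolation or truncation of degree $p$ has error at most $Ce^{-cp}$ on any subinterval of $[\underline t,T]$.

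### A.3 Sample complexity bound

For small $\delta$, put $\ell=\log(1/\delta)$ and define $J$ by $8^{-J}\le\delta<8^{1-J}$. Since $\|D_jW\|\le C2^{-j}$, Lemma 9(b) shows that, for all regular $V$ and all $\tau\le T$,

$$\sum_{j\le J}4^{-j}\|D_jW\|\le C\ell\delta\quad\Longrightarrow\quad\|Q^F_\tau V-Q^{F'}_\tau V\|\le C\ell^3\delta.\tag{4}$$

We estimate one frequency block at a time. Finer blocks use coarser partitions of the action space.

**Lemma 11 (Estimating one block).** *Let $(x_i,u_i,y_i)_{i\le n}$ be i.i.d. Suppose that $x_i$ has an unknown density between $c$ and $C$ on $\mathbb T^d$, and that $u_i$ is uniform on $\mathcal U$ and independent of $x_i$. Suppose that $g=\mathbb E[y\mid x,u]$ satisfies (3), and that $\mathbb E[e^{y^2/s}\mid x,u]\le2$ for some $s\ge\delta^2$. If $j\le J$ and*

$$n\ge\ell^3\big(s\,2^{j(d-2m)}\delta^{-m-2}+2^{Jd}\big),$$

*then $D_jg$ can be estimated with uniform error at most $C\delta$, with probability at least $1-e^{-\ell^2}$.*

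*Proof.* Partition $\mathbb T^d$ into cubes of side $2^{-J}$. On each cube, fit a cubic polynomial to values $z_i$ at the points $x_i$ by least squares. The result has the form $\sum_il_i(x)z_i$.

By Chernoff bounds, the number of points in every cube and the eigenvalues of every rescaled Gram matrix are of order $n2^{-Jd}$. This fails with probability at most $C2^{Jd}e^{-c\ell^3}$. Condition on points $x_i$ for which it holds. Then $l_i$ is supported in the cube of $x_i$, with $|l_i|\le C2^{Jd}/n$ and $\sum_i|l_i|\le C$. By (F1), the weights $w_i=D_jl_i$ satisfy

$$\sum_i|w_i|\le C,\qquad|w_i|\le C2^{jd}/n.$$

Partition $\mathcal U$ into cubes $A$ with side of order $4^j\delta$, or into singletons if $m=0$. Each has probability $p_A\asymp(4^j\delta)^m$. For $u\in A$, use the estimator

$$\hat g_j(x,u)=p_A^{-1}\sum_iw_i(x)\,y_i\,\mathbf 1\{u_i\in A\}.$$

*Bias.* The conditional mean is $D_j\sum_il_i\,g_A(x_i)$, where $g_A$ is the average of $g$ over $A$. By (3), the sum $\sum_{k\le J}D_kg_A$ is within $C\delta$ of $g_A$ and has fourth derivatives bounded by $C2^J$. So on each cube, $g_A$ is within $C\delta$ of a cubic polynomial, and the fit reproduces cubics. The conditional mean is therefore $D_jg_A+O(\delta)$. By (3) again, this equals $D_jg(\cdot,u)+O(\delta)$.

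*Fluctuation.* We have $\mathbb E[|y_i|^k\mathbf 1\{u_i\in A\}\mid x_i]\le p_Ak!\,(C\sqrt s)^k$. Bernstein's inequality thus applies with variance parameter and scale parameter

$$\frac{Cs2^{jd}}{np_A}\le\frac{C\delta^2}{\ell^3},\qquad\frac{C\sqrt s\,2^{jd}}{np_A}\le\frac{C\delta}{\ell^3}.$$

At a fixed $x$, the fluctuation exceeds $\delta$ with probability at most $2e^{-c\ell^3}$. The fluctuation is a trigonometric polynomial of degree $O(2^j)$, so its supremum is at most twice its maximum on a grid of $C2^{jd}$ points. A union bound over this grid and over $A$ finishes the proof. ∎

**Proof of the upper bound in Theorem 1.** A *probe of duration $\tau$* is an episode that plays a fixed action on $K-1$ equal intervals up to time $T-\tau$, and then plays a uniformly random action. We keep only the last transition, from $x$ to $x'$ with integrated reward $R$. In both cases below $T-\tau\ge c$, so the density bounds give the design required by Lemma 11.

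*Case 1: $t_{\min}\le\tau_*$.* Let $\tau_j=\max\{t_{\min},4^{-j}\}$. These durations are admissible because $\tau_*\le T/K\le t_{\max}$.

For each $j\le J$, run probes of duration $\tau_j$ and record $y=(x'-x,\ R-\tau_j\langle\nu,x\rangle)$. Its conditional mean is the periodic part of $\Phi_{\tau_j}$. Its norm is at most $C(\tau_j+\sup_{t\le\tau_j}|B_t|)$, where $B$ is the noise on the last interval. So Lemma 11 applies to each coordinate with $s=C\tau_j$.

The sequence $\tau_j2^{j(d-2m)}\delta^{-m-2}$ is log-convex in $j$, so it is largest at $j_0$ or at $J$. Its values there are of the order of the two terms of $\Lambda(\delta)$. Also $2^{Jd}\le C\Lambda(\delta)$. In total we use at most $C\ell^4\Lambda(\delta)$ episodes.

From a fixed countable dense set of models, choose $\hat F$ whose corresponding blocks are within $C\delta$ of all the estimates, uniformly in $(x,u)$. Such a model exists whenever the estimates are accurate, by Lemma 9(a). For every $u$, the bound (3) on the blocks $j>J$ then gives

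$$\sum_j\big\|D_j(\Phi^{F,u}_{\tau_j}-\Phi^{\hat F,u}_{\tau_j})\big\|\le C\ell\delta.$$

By Lemma 8 and (4), the operators $Q^F$ and $Q^{\hat F}$ differ by at most $C\ell^3\delta$ on regular functions, for every action and every duration. Telescoping over the $K$ steps shows that an optimal policy for $\hat F$ is $C\ell^3\delta$-optimal for $F$. The same argument applies to planning on the equidistant schedule.

*Case 2: $t_{\min}>\tau_*$.* We run fitted value iteration on the lattice problem of Lemma 10(b), which has $O(1/\delta)$ times per step. Start from $\hat V_K=0$. Suppose that regular functions $\hat V_{k+1}(\cdot,t')$ with the correct linear parts have been computed.

Run fresh probes at $C\ell$ Chebyshev nodes $\tau\in[t_{\min},t_{\max}]$, or at the single available duration if this interval is a point. For each $t'$, apply Lemma 11 with $s=C$ to $R+\hat V_{k+1}(x',t')$ minus its known linear part in $x$. The same probes serve all $t'$ and all $j\le J$, by a union bound. Since $t_{\min}\ge c$, it suffices to use $\ell^C\Lambda(\delta)$ probes.

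Sum the estimated blocks and interpolate in $\tau$. The Lebesgue constant is $O(\log\ell)$, so we obtain $Q_\tau^{F,u}\hat V_{k+1}(\cdot,t')$ with uniform error at most $\ell^C\delta$.

Maximize over actions and admissible next times. Then define $\hat V_k$ by applying the map $V\mapsto\inf_y\{V(y)+C|\cdot-y|\}$ to the result. This map restores the Lipschitz bound and keeps the linear part. It does not increase the distance to the true value function, which is itself $C$-Lipschitz. The errors add over the $K$ steps, so the greedy policy is $\ell^C\delta$-optimal.

In both cases all values are bounded by $C$, so the failure events contribute at most $\delta$ in expectation. Taking $\delta=\varepsilon/\log^C(1/\varepsilon)$ completes the proof. ∎

### A.4 Regret bound

We prove Theorem 3(c). Here $\mathcal U$ is finite and constants may depend on $t_{\min}$. Put $\delta=N^{-3/(d+6)}$ and $\delta'=C\ell^3\delta$, with $\ell$ and $J$ as in Section A.3.

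We work in the lattice problem of Lemma 10(b). We translate each observed transition by an integer vector so that it starts in $[0,1)^d$, which changes its reward by a known amount.

**A finite set of models.** The blocks $j\le J$ of $(f,b_0)$ range over a bounded subset of a space of dimension $C2^{Jd}$. By (4), there is therefore a set $\mathcal F$ of models with $\log|\mathcal F|\le C\ell\delta^{-d/3}$ and the following property. For every model $F$, some $\bar F\in\mathcal F$ satisfies $\|Q^{F,u}_\tau V-Q^{\bar F,u}_\tau V\|\le\delta'$ for all regular $V$, all $u$ and all $\tau$.

**Algorithm.** For $G\in\mathcal F$, let $V_k^G$ be its value functions, and let $\tau_k^G(x,t)$ be the durations chosen by a fixed optimal policy. A *test* is a triple $\phi=(G,k,t)$, with $t$ a feasible lattice time at step $k$. It assigns to every observed transition $(x,u,\tau,x',R)$ the target

$$y^\phi=R+V^G_{k+1}\big(x',\,t+\tau^G_k(x,t)\big).$$

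The indices $k$ and $t$ belong to the test. They need not be the step and time at which the transition was recorded.

Let $g_{F'}^\phi(x,u,\tau)$ be the conditional mean of $y^\phi$ under a model $F'$. Let $\mathcal L_n^\phi(F')$ be the sum of $(y^\phi-g_{F'}^\phi)^2$ over all transitions before episode $n$. Put $\iota=C\ell\delta^{-d/3}$ and $\beta=C(\iota+N\delta'^2)$. In episode $n$, choose $G_n$ with the largest optimal value in

$$\Big\{G\in\mathcal F:\ \mathcal L_n^\phi(G)\le\min_{G'\in\mathcal F}\mathcal L_n^\phi(G')+\beta\ \text{ for all tests }\phi\Big\},$$

and play its optimal policy $\pi_n$. If the set is empty, play arbitrarily.

**Concentration.** Let $F$ be the true model. Let $S_n^\phi(G)$ be the sum of $(g_G^\phi-g_F^\phi)^2$ over past transitions. Let $\bar S_n^\phi(G)$ be the same sum, with the contribution of each episode replaced by its conditional expectation.

The noise $y^\phi-g_F^\phi$ is conditionally $C$-sub-Gaussian, and $|g_G^\phi-g_F^\phi|\le C$. Apply the exponential supermartingale inequality to the cross term in $\mathcal L_n^\phi(G)-\mathcal L_n^\phi(F)$, and the multiplicative Chernoff bound for adapted sequences to $S_n^\phi(G)$. With probability at least $1-1/N$, for all $n$, $G$ and $\phi$,

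$$\big|\mathcal L_n^\phi(G)-\mathcal L_n^\phi(F)-S_n^\phi(G)\big|\le\tfrac12S_n^\phi(G)+C\iota,\qquad\bar S_n^\phi(G)\le2S_n^\phi(G)+C\iota.$$

We work on this event. Since $S_n^\phi(\bar F)\le NK\delta'^2$, the model $\bar F$ always lies in the confidence set. Comparing $G_n$ with $\bar F$ gives $\bar S_n^\phi(G_n)\le C\beta$ for every test.

Write $e_{n,k,t}=g_{G_n}^\phi-g_F^\phi$ for $\phi=(G_n,k,t)$, and let $z_k=(x_{t_k}\bmod\mathbb Z^d,\,u_k)$. Optimism and telescoping give

$$V_F^*-V_F^{\pi_n}\le C\delta'+\sum_{k<K}\mathbb E^{\pi_n}e_{n,k,t_k}(z_k,\tau_k).\tag{5}$$

**Summing the errors.** Let $\varphi(\tau)$ be the vector of the first $p=O(\log N)$ Chebyshev polynomials on $[t_{\min},T]$. By Lemma 10(a),

$$e_{n,k,t}(z,\tau)=\langle a_{n,k,t}(z),\varphi(\tau)\rangle+O(1/N),\qquad|a_{n,k,t}|\le C.$$

Let $\mu$ be the product of two measures: Lebesgue measure on $[0,1)^d$ plus a unit atom at $0$, and counting measure on $\mathcal U$. For $k\ge1$, the time $t_k$ is chosen at $t_{k-1}$, and $\tau_{k-1}\ge t_{\min}$. The density bounds therefore show that the law of $z_k$ given $t_k$ is at most $C\mu$, under every policy. For $k=0$ this holds because of the atom.

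Let $A_n(z)$ be the $\mu$-density of the matrix-valued measure $\sum_k\mathbb E^{\pi_n}[\varphi(\tau_k)\varphi(\tau_k)^\top\mathbf 1\{z_k\in\cdot\}]$. Then $\operatorname{tr}A_n\le Cp$. Put $\Sigma_n=I+\sum_{i<n}A_i$. The bound on $\bar S_n^\phi(G_n)$ gives

$$\int a_{n,k,t}^\top\Sigma_n\,a_{n,k,t}\,d\mu\le C\beta\qquad\text{for all }k,t.$$

Apply Cauchy–Schwarz with the matrix $\Sigma_n(z_k)$, and condition on $t_k$ in the factor that contains $a$. This yields

$$\sum_k\mathbb E^{\pi_n}\langle a_{n,k,t_k}(z_k),\varphi(\tau_k)\rangle\le C\sqrt\beta\,\Big(\int\operatorname{tr}(\Sigma_n^{-1}A_n)\,d\mu\Big)^{1/2}.$$

For each $z$, the number $y_n=\operatorname{tr}(\Sigma_n^{-1}A_n)$ is at most $Cp$. Hence

$$y_n\le Cp\log(1+y_n)\le Cp\log\frac{\det\Sigma_{n+1}}{\det\Sigma_n},$$

and so $\sum_{n\le N}y_n\le Cp^2\log N$. Summing (5) over $n$ and applying Cauchy–Schwarz once more, we obtain

$$R_N\le CN\delta'+Cp\sqrt{N\beta\log N}.$$

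Since $\delta^{-d/3}=N\delta^2$, the right side is at most $N\delta\log^CN=N^{(d+3)/(d+6)}\log^CN$. The failure event adds at most $C$ to the expected regret. ∎
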